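\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\fav}{\mathrm{top}}

\title{\bf Metric Distortion of Obnoxious Distributed Voting:\\ Shorter Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In obnoxious distributed voting, each of $k$ groups of agents nominates one of $m\ge2$ alternatives in a metric space, and one nominee is elected with the aim of being far from the agents. We give short proofs of the distortion bounds of \citet{V25} for deterministic mechanisms. One inequality yields the upper bounds $2\min\{m,k\}-1$ (full information) and $4\min\{m,k\}-1$ (ordinal information), which become $3$ and $7$ on a line whose extreme alternatives are known. One extremal argument replaces two inductions and yields the lower bounds $3$ and $7$ for two alternatives and every $k\ge2$. As in the original work, the general full-information bound is tight among group-unanimous mechanisms. We prove that the general ordinal bound is tight among mechanisms in which every group nominates the first choice of one of its members, and among all ordinal mechanisms when $m\ge k^{2k-1}$. The original work claims this tightness with neither restriction, and we show that this claim is false.
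\end{abstract}

\section{Introduction}
The distortion of a voting mechanism measures how much welfare it can lose by deciding with limited information \citep{PR06}. When agents and alternatives are points of a metric space, agents are usually assumed to want the winner nearby \citep{ABEPS18}. An \emph{obnoxious} alternative, such as the site of a landfill, reverses this preference, and the natural objective is then to maximize the total distance from the agents.

\citet{V25} studied this objective for elections held in districts. His main result is that the best possible distortion is linear in the smaller of the number of alternatives and the number of districts, and is a small constant on a line. In this paper we derive his bounds from two short lemmas, and correct the scope of one of them. We begin with the setting.

\subsection{Our Model}
We use the model of \citet{V25}. A set $N$ of $n$ \emph{agents} is split into $k$ nonempty \emph{groups}, and group $g$ has size $n_g$. The agents and a set $A$ of $m\ge2$ \emph{alternatives} occupy points, not necessarily distinct, of a metric space with distance $d$. For $S\subseteq N$ let $\SW_S(x)=\sum_{i\in S}d(i,x)$. The \emph{social welfare} of $x$ is $\SW(x)=\SW_N(x)$. Throughout,
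\[
q=\min\{m,k\}.
\]
A \emph{mechanism} consists of two deterministic steps.
\begin{itemize}
\item[(1)] Each group $g$ receives a \emph{representative} $r_g\in A$, which depends only on the information about its own members. In particular, copies of a group have the same representative.
\item[(2)] From the list of pairs $(r_g,n_g)$, one representative is selected as the \emph{winner} $w$.
\end{itemize}
In the first step, a \emph{full-information} mechanism sees the distances $d(i,x)$. An \emph{ordinal} mechanism sees only each agent's ranking of the alternatives from farthest to nearest, in which ties may be broken arbitrarily. The first choice of agent $i$ is $\fav(i)$.

For given $m$ and $k$, the \emph{distortion} of a mechanism is the supremum of $\max_x\SW(x)/\SW(w)$ over all instances, with any number of agents. Two classes of mechanisms appear in the lower bounds.
\begin{itemize}
\item A full-information mechanism is \emph{group-unanimous} if every group concentrated at one point is represented by an alternative farthest from that point.
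\item An ordinal mechanism is \emph{top-supported} if every group is represented by the first choice of one of its members.
\end{itemize}

\subsection{Our Contribution}
Section~\ref{sec:full} treats full information. We prove the upper bound $2q-1$ and its tightness among group-unanimous mechanisms. On a line with known extreme alternatives we obtain $3$, which no mechanism improves for any $k\ge2$, even when $m=2$. Section~\ref{sec:ordinal} proves the corresponding ordinal bounds: $4q-1$ in general, a tight $7$ on such a line for $k\ge2$, and a tight $3$ for $k=1$.

There are two simplifications. First, the original upper bounds are separate calculations that pass through the representative farthest from the winner, and the ordinal one also tracks a matching inside every group. Lemma~\ref{lem:compose} covers both by comparing the winner directly with the optimum. Second, each original lower bound on the line takes three lemmas, including an induction on the number of groups. Lemma~\ref{lem:margin} replaces all six. It is a statement about rankings alone, proved by looking at the smallest margin that guarantees victory in a group. It needs only two groups, and it also yields the lower bound $4q-1$ for top-supported mechanisms. The calculation for $k=1$ and the group-unanimous instance were already short, and we keep them.

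One original statement cannot be proved as written. Theorem~3.5 of \citet{V25} asserts the lower bound $4q-1$ for all ordinal mechanisms and all $m\ge3$, even when the locations of the alternatives are known.\footnote{Statements and their numbers refer to the arXiv version.} Section~\ref{sec:false} refutes it, both with and without known locations. We prove the bound for top-supported mechanisms, for all $m$ and $k$ and even with known locations (Theorem~\ref{thm:supported}). A separate argument proves it for all ordinal mechanisms when $m\ge k^{2k-1}$ (Theorem~\ref{thm:large}). So $4q-1$ is still the best ordinal guarantee that depends on $q$ alone.

\subsection{Related Work}
\citet{FMV20} introduced distortion to distributed voting, and \citet{AFV22} studied the metric version with desirable alternatives. The latter paper has a composition theorem for an arbitrary in-group rule. Lemma~\ref{lem:compose} is an obnoxious counterpart, obtained by reorganizing the triangle inequalities of \citet{V25}. We know of no proofs of the obnoxious distributed bounds other than his.

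Changing the groups while preserving their representatives is a standard device for lower bounds \citep{FV24,V25}. Our use of evenly split groups resembles the bias tournament of \citet{AKNPS25}. For two alternatives, Lemma~\ref{lem:margin} extends the familiar fact that about a quarter of the voters can win a majority of majorities.

The centralized ordinal rule comes from \citet{GHS20} and \citet{KK22}. Our counterexample mixes it with the veto tokens of \citet{M81}. Vetoing with general weights was studied by \citet{KK23}, and a different interpolation between these two rules by \citet{KK25}.

\section{Full-information Mechanisms}\label{sec:full}
This section contains both lemmas, stated generally enough to be reused for ordinal mechanisms.

\subsection{Upper Bounds}
Call a winner \emph{max-weight} if no alternative represents more agents than it does.

\begin{lemma}\label{lem:compose}
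Let $\beta\ge1$, and suppose that $\SW_g(x)\le\beta\,\SW_g(r_g)$ for all groups $g$ and alternatives $x$. Then a max-weight winner $w$ satisfies $\SW(x)\le\big((\beta+1)q-1\big)\SW(w)$ for all $x$.
\end{lemma}

\begin{proof}
Let $S$ be the set of agents represented by $w$. Then $\SW_S(x)\le\beta\,\SW_S(w)$. There are at most $q$ distinct representatives, so $|N\setminus S|\le(q-1)|S|$. The triangle inequality for the agents in $S$ gives
\[
|S|\,d(w,x)\le \SW_S(w)+\SW_S(x)\le(\beta+1)\SW_S(w).
\]
Using $d(i,x)\le d(i,w)+d(w,x)$ for the other agents, we get
\[
\SW(x)\le\beta\,\SW_S(w)+\SW_{N\setminus S}(w)+(q-1)|S|\,d(w,x)
\le\big(\beta+(q-1)(\beta+1)\big)\SW(w).\qedhere
\]
\end{proof}

The mechanism \textsc{Max-Weight-of-Optimal} of \citet{V25} lets $r_g$ maximize $\SW_g$ and selects a max-weight winner. For upper bounds on a line we assume, as he does, that a leftmost and a rightmost alternative are known and that the others are discarded. This keeps an optimal alternative, because total distance is a convex function of the location.

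\begin{theorem}
\textsc{Max-Weight-of-Optimal} has distortion at most $2q-1$. Run on the two extreme alternatives of a line, it has distortion at most $3$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compose} with $\beta=1$. With two alternatives, $q\le2$.
\end{proof}

\subsection{Lower Bounds}
We use the equidistant alternatives of \citet{V25}, in explicit coordinates. In $\mathbb R^A$ with the maximum norm, put each alternative $x$ at the unit vector $e_x$. The alternatives are at distance $1$ from one another and $1/2$ from $c=(1/2,\dots,1/2)$. If $s$ agents are at $c$ and the other $n-s$ are at $e_w$, then
\begin{equation}\label{eq:star}
\frac{\SW(x)}{\SW(w)}=\frac{n-s/2}{s/2}=\frac{2n}{s}-1\qquad\text{for every }x\ne w.
\end{equation}

\begin{theorem}
No group-unanimous full-information mechanism has distortion below $2q-1$.
\end{theorem}

\begin{proof}
Give the second step a list of $q$ groups of size $\lambda$ with distinct representatives and $k-q$ singleton groups with arbitrary representatives. Let $w$ be the winner. To realize this list, take $0<\varepsilon<1$, put the groups to be represented by $w$ at $c-\varepsilon e_w$, and put those to be represented by $x\ne w$ at $e_w-\varepsilon e_x$. In each case the intended representative is the unique farthest alternative. As $\varepsilon\to0$, the welfare ratio tends to \eqref{eq:star} with $n\ge q\lambda$ and $s\le\lambda+k$. Now let $\lambda\to\infty$.
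\end{proof}

With two alternatives, no assumption on the mechanism is needed.

\begin{theorem}\label{thm:three}
For every $k\ge2$, no full-information mechanism has distortion below $3$, even with two alternatives at known points of a line.
\end{theorem}

The theorem follows from our second lemma, which involves no distances.

\begin{lemma}\label{lem:margin}
For every top-supported mechanism and every $\varepsilon>0$, there is a profile of rankings with $k$ groups in which all but at most $\big(\frac1{2q}+\varepsilon\big)n$ agents rank the winner last.
\end{lemma}

\begin{proof}
A \emph{duel} between two alternatives is a group whose members all rank one of the two first and the other last. The members form two \emph{sides} according to their first choice, and one side may be empty. Since the mechanism is top-supported, one nonempty side \emph{wins}: its first choice is the representative. For $k=1$, a duel with equal sides proves the lemma, so let $k\ge2$.

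Call a pair of integers $a>b\ge0$ \emph{safe} if the larger side wins every duel with sides of sizes $a$ and $b$. All pairs $(a,0)$ are safe. Fix $L$, and among the safe pairs with $a\ge L$ take one with the smallest margin $h=a-b$. Say that an alternative \emph{carries} size $s$ if it wins some duel of $s$ agents with exactly $a$ of them on its side. Then:
\begin{itemize}
\item[(i)] Every alternative carries $2a-h$, because $(a,a-h)$ is safe.
\item[(ii)] All alternatives but at most one carry $2a$, because any two can meet in a duel with sides $a$ and $a$.
\item[(iii)] Some alternative $y$ carries $2a+h-1$. For $h=1$ this follows from (ii). For $h>1$, the pair $(a+h-1,a)$ is not safe, because its margin is smaller than $h$.
\end{itemize}
Take $y$ and $q-1$ other alternatives. Use (iii) for $y$, use (ii) for $q-2$ of the others, and use (i) for the remaining one. This gives $q$ duels with distinct representatives and total size $2qa-1$. Add $k-q$ arbitrary singleton groups, and let $w$ be the overall winner.

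Now, in each group represented by some $x\ne w$, change the rankings so that everyone has $x$ first and $w$ last. The representatives and the sizes stay the same, so $w$ still wins. All but at most $a+k$ of the $n\ge2qa-1$ agents rank $w$ last. Since $a\ge L$, a large enough $L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Put the alternatives at $0$ and $1$, and put every agent on the alternative she ranks last. Rankings then determine positions, so on these instances the mechanism is ordinal. If it is not top-supported, some group sits entirely on its representative, and $k$ copies of this group give infinite distortion. Otherwise, Lemma~\ref{lem:margin} with $q=2$ gives an instance in which at least $(3/4-\varepsilon)n$ agents sit on the winner. The distortion is at least $(3/4-\varepsilon)/(1/4+\varepsilon)$ for every $\varepsilon>0$.
\end{proof}

\section{Ordinal Mechanisms}\label{sec:ordinal}
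We now apply the same two lemmas when only rankings are available.

\subsection{Upper Bounds}
Call an alternative $w$ \emph{dominant} in a group if there is a permutation $\mu$ of the group such that each member $i$ ranks $w$ at least as high as $\fav(\mu(i))$. This is the perfect-matching condition of \citet{GHS20}.

The rule \textsc{Plurality-Veto} \citep{KK22} shows that a dominant alternative exists. Each agent puts a token on her first choice. Then each agent in turn removes a token from the alternative she ranks lowest among those that still have one. The alternative that loses the last token was available at every turn. It is therefore dominant, with $\mu(i)$ the agent whose token $i$ removed.

\begin{theorem}\label{thm:central}
For $k=1$, electing a dominant alternative gives distortion at most $3$, and no ordinal mechanism does better.
\end{theorem}

\begin{proof}
Let $w$ be dominant and let $j=\mu(i)$. For every alternative $x$,
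\[
d(j,x)\le d(j,\fav(j))\le d(j,w)+d(w,i)+d(i,\fav(j))\le d(j,w)+2d(i,w).
\]
Summing over $i$ gives $\SW(x)\le3\,\SW(w)$.

For the lower bound, take two agents with opposite rankings. One of them, say $i$, does not rank the winner $w$ first. On a line, put the alternatives that $i$ ranks above $w$ at $2$, put $i$ and the remaining alternatives at $0$, and put the other agent at $1$. This agrees with both rankings. The welfare of $w$ is $1$, and that of an alternative at $2$ is $3$.
\end{proof}

The mechanism \textsc{Max-Weight-of-Domination} of \citet{V25} represents each group by a dominant alternative and selects a max-weight winner. When implemented with \textsc{Plurality-Veto}, it is top-supported, since only first choices receive tokens.

\begin{theorem}
\textsc{Max-Weight-of-Domination} has distortion at most $4q-1$. Run on the two extreme alternatives of a line, it has distortion at most $7$.
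\end{theorem}

\begin{proof}
By Theorem~\ref{thm:central}, Lemma~\ref{lem:compose} applies with $\beta=3$. With two alternatives, $q\le2$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:supported}
For all $m\ge2$ and $k\ge1$, no top-supported mechanism has distortion below $4q-1$, even if it knows the locations of the alternatives.
\end{theorem}

\begin{proof}
Fix the alternatives at the points $e_x$ and take the profile of Lemma~\ref{lem:margin}. Put the agents who rank the winner $w$ last at $e_w$, and the others at $c$. This agrees with all rankings. Apply \eqref{eq:star} with $s/n\le\frac1{2q}+\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

Every ordinal mechanism with finite distortion is \emph{unanimous}: a group whose members all rank $x$ first is represented by $x$. Otherwise, take $k$ copies of the group, and place all agents and all alternatives other than $x$ at a single point away from $x$. The winner then has welfare $0$. For $m=2$ this argument leaves the alternatives where they are, and unanimous means top-supported. Since $e_x,c,e_y$ then lie on a line, we obtain the following.

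\begin{corollary}
For every $k\ge2$, no ordinal mechanism has distortion below $7$, even with two alternatives at known points of a line.
\end{corollary}

With more alternatives, a mechanism need not be top-supported. The bound nevertheless holds if there are enough of them. The proof combines the greedy construction of a transitive subtournament \citep{EM64} with a chain of pairwise ties. Such chains are familiar from the desirable setting \citep{K20}.

\begin{theorem}\label{thm:large}
If $m\ge k^{2k-1}$, no ordinal mechanism that is not given the locations of the alternatives has distortion below $4k-1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:central} and the observation above, we may assume that $k\ge2$ and that the mechanism is unanimous. All groups will have two agents. Say that $w$ \emph{beats} a set $T$ of $k-1$ other alternatives if $w$ wins when the representatives are the members of $T\cup\{w\}$, listed in a fixed order of $A$.

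In a set $U$ of $u\ge k$ alternatives, each $k$-subset yields one such pair $(w,T)$. So some $T\subseteq U$ is beaten by at least $\big\lceil\binom uk/\binom u{k-1}\big\rceil=\lfloor u/k\rfloor$ members of $U$. Passing to these members and repeating, we obtain sets $A=U_1\supset\dots\supset U_{2k}\ne\varnothing$ and, for $j<2k$, a set $T_j\subseteq U_j\setminus U_{j+1}$ beaten by every member of $U_{j+1}$. The \emph{level} of $x$ is the largest $j$ with $x\in U_j$.

On a line, put levels $1,2,3,4,5,\dots$ at $0,2,-2,4,-4,\dots$. Consider a group with one agent at $0$ and one at $1$, so that level $j$ has welfare $2j-1$. Any two consecutive levels are equidistant from one of the agents. Let both agents break ties by ranking the smaller level higher, and let $w$ be their representative. If $w$ has level $1$, then $k$ copies of this group give distortion at least $4k-1$.

Otherwise $w$ has level $j+1\ge2$, and one of the agents, say $i$, ranks all of $T_j$ above $w$. Keep the two rankings, but use the positions from the lower bound of Theorem~\ref{thm:central}, which put $w$ at $0$ and $T_j$ at $2$. For each $x\in T_j$, add a group of two agents at $0$ who rank $x$ first, and who are therefore represented by $x$. With the groups listed in the fixed order, $w$ wins. We have $\SW(w)=1$, whereas $\SW(x)=3+4(k-1)=4k-1$ for $x\in T_j$.
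\end{proof}

\subsection{Limits of the General Lower Bound}\label{sec:false}
Nothing above depends on this subsection, which shows that the general ordinal lower bound needs some restriction. The original proof relies on Lemma~3.4 of \citet{V25}, which states that every ordinal mechanism with finite distortion is top-supported. The metric used to prove that lemma agrees with the agents' first choices, but need not agree with the rest of their rankings. Compromise representatives can in fact do better.

\begin{theorem}\label{thm:counter}
There is an ordinal mechanism with distortion at most $2m+4\sqrt m+5$ for every $k$. This is less than $4q-1$ whenever $12\le m\le k+1$.
\end{theorem}

\begin{proof}
Let $t=\lceil\sqrt m\rceil$. In each group, every agent puts one \emph{basic} token on each alternative and $t$ \emph{extra} tokens on her first choice. Each agent in turn then removes $m+t$ tokens, one at a time, always from her lowest-ranked alternative that still has one. The alternative that loses the last token is the representative. Let $w$ be a max-weight winner, let $S$ be the set of agents it represents, and write $\rho(x)=d(w,x)$.

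If $i\in g$ removes a token from $x$, then $d(i,x)\le d(i,r_g)$, and so $\rho(x)-\rho(r_g)\le2d(i,w)$ by the triangle inequality. Hence the sum of $\rho(x)-\rho(r_g)$ over any collection of tokens is at most $2(m+t)\SW(w)$. Apply this to all extra tokens, and then to the basic tokens of the groups represented by $w$:
\[
t\Big(\sum_{i\in N}\rho(\fav(i))-\sum_g n_g\rho(r_g)\Big)\le2(m+t)\SW(w),
\qquad
|S|\sum_{x\in A}\rho(x)\le2(m+t)\SW(w).
\]
No alternative represents more than $|S|$ agents, so $\sum_g n_g\rho(r_g)\le|S|\sum_x\rho(x)$. Therefore every alternative $o$ satisfies
\[
\SW(o)\le\sum_{i\in N}d(i,\fav(i))\le\SW(w)+\sum_{i\in N}\rho(\fav(i))
\le\Big(1+\frac{2(m+t)}t+2(m+t)\Big)\SW(w).
\]
The factor is at most $2m+4\sqrt m+5$. For $12\le m\le k+1$, this is less than $4m-5\le4q-1$.
\end{proof}

\begin{remark}
If the locations of the alternatives are known, rankings suffice for distortion $9$, which is below $4q-1$ for all $q\ge3$. Fix two alternatives at the largest distance $D$, let each group choose between them by majority, and select a max-weight winner $w$. At least $n/4$ agents rank $w$ above the other one, and each of them is at distance at least $D/2$ from $w$. Thus $\SW(w)\ge nD/8$, and $\SW(x)\le\SW(w)+nD\le9\,\SW(w)$ for every $x$.
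\end{remark}

\section{Conclusion}
A direct comparison of the winner with the optimum gives the distributed upper bounds of \citet{V25}. The smallest safe margin gives both lower bounds on the line, as well as the general lower bound for top-supported mechanisms. For unrestricted ordinal mechanisms, the best distortion is exactly $4k-1$ when $m\ge k^{2k-1}$, but is at most $2m+O(\sqrt m)$ for every $k$. We leave open its exact value for general $m$ and $k$, and in particular whether polynomially many alternatives already force $4k-1$.

\end{document}
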